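\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{natbib}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\newcommand{\real}{{\mathbb{R}}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\hankel}[1]{\mathcal{H}_{#1}}
\newcommand{\proofend}{\unskip\hfill\hbox{$\blacksquare$}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Robust Fundamental Lemma for Input/State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The robust fundamental lemma of Coulson, van Waarde and D\"orfler concerns noise-free input/state data of a linear time-invariant system. Under a quantitative controllability assumption, it bounds the smallest singular value of the data matrix from below in terms of the excitation level of the input. The original proof uses singular value interlacing and the Courant-Fischer principle. A second route uses the Cayley-Hamilton theorem and an input/output representation built from Markov parameters. We prove the lemma, with the same hypotheses and the same constant, without any of these tools. The proof picks a unit vector orthogonal to $n$ given vectors of $\real^{n+1}$ and applies the Cauchy-Schwarz inequality once. An example shows that the constant is optimal for systems with one state and one input.
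\end{abstract}

\end{frontmatter}

%===============================================================================
\section{Introduction}

By the fundamental lemma of~\cite{Willems05}, one sufficiently exciting experiment on a controllable linear time-invariant (LTI) system determines all of its trajectories of a given length. The lemma is a statement about rank, so it does not say how far the data matrix is from being rank deficient. For noise-free input/state data, the robust fundamental lemma of~\cite{Coulson22} supplies such a margin, given quantitative forms of controllability and of persistency of excitation; see also~\citep{Coulson23}. The margin is what allows perturbed data to be used for control, as in the recent work of~\cite{Li26} on quantized measurements.

We know of two routes to this result. The first, due to~\cite{Coulson22}, makes the rank argument of~\cite{vanWaarde20} quantitative. It estimates an intermediate singular value of a deeper data matrix, from below by interlacing and from above by the Courant-Fischer principle, and then solves a constrained maximization problem by diagonalization. The second, due to~\cite{Berberich23} and based on~\cite{Green86}, is the simpler one and the closest to ours. It eliminates the state with the Cayley-Hamilton theorem, writes the resulting difference equation in terms of Markov parameters, and applies the Cauchy-Schwarz inequality. Its bound involves the coefficients of that equation, which must still be related to the controllability assumption. \cite{Wang26} follow the same route for systems with disturbances.

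In this note we shorten the argument by fixing a direction in the data space \emph{before} eliminating the state. Only a scalar signal then has to be considered. Its $n+1$ consecutive values depend on the $n$ state variables through the first $n$ columns of the very matrix that appears in the controllability assumption. Any unit vector orthogonal to these columns removes the state, and the assumption bounds what is left. Neither that vector nor the entries of the matrix need to be computed.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} gives the theorem, its proof, and a comparison with the earlier arguments. Section~\ref{sec:example} tests the constant on a scalar system, and Section~\ref{sec:conclusion} concludes.

\textit{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $(a,b)$ for the column obtained by stacking $a$ and $b$, and $0_k$ for the origin of $\real^k$. If a matrix $N$ has no more rows than columns, its smallest singular value is
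\begin{equation}\label{eq:sigma}
\sigma_1(N)=\min_{\|v\|=1}\|v^\top N\|.
\end{equation}
This is the only fact about singular values that the proof uses. For a signal $f$, let $f_{[i,j]}\defeq(f(i),\dots,f(j))$. The Hankel matrix of depth $k$ has the windows of length $k$ as its columns:
\[
\hankel{k}(f_{[0,T-1]})\defeq
\begin{bmatrix} f_{[0,k-1]} & f_{[1,k]} & \cdots & f_{[T-k,T-1]}\end{bmatrix}.
\]

%===============================================================================
\section{Problem Statement}\label{sec:problem}

Let $n,m,T$ be positive integers. An experiment of length $T$ on the LTI system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),
\end{equation}
with state $x(t)\in\real^n$ and input $u(t)\in\real^m$, produces the data matrix
\begin{equation}\label{eq:D}
D\defeq
\begin{bmatrix} x(0) & x(1) & \cdots & x(T-1)\\
u(0) & u(1) & \cdots & u(T-1)\end{bmatrix}.
\end{equation}
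If $(A,B)$ is controllable and $\hankel{n+1}(u_{[0,T-1]})$ has full row rank, then $D$ has full row rank~\citep[Corollary~2]{Willems05}. We will not use this fact. Our subject is its quantitative counterpart, posed and solved by~\cite{Coulson22}.

\begin{problem}\label{prob:main}
Given $\delta>0$, find a condition on the input that ensures $\sigma_1(D)\geq\delta$ for every initial state.
\end{problem}

%===============================================================================
\section{Main Result}\label{sec:main}

We first recall the two hypotheses of~\cite{Coulson22}. One measures excitation.

\begin{definition}\label{def:PE}
For $\alpha>0$, an input $u_{[0,T-1]}$ with $T\geq(m+1)k-1$ is \emph{$\alpha$-persistently exciting of order $k$} when $\sigma_1(\hankel{k}(u_{[0,T-1]}))\geq\alpha$.
\end{definition}

The condition on $T$ says that the Hankel matrix has no more rows than columns. It is implicit in~\citep{Coulson22}, where $\alpha$-persistency of excitation is understood to imply full row rank. For $k=n+1$ it gives $T\geq n+m$, so~\eqref{eq:sigma} applies to $D$ as well.

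The other hypothesis measures controllability. Let $M$ be the square matrix defined by
\begin{equation}\label{eq:M}
M(a,b_0,\dots,b_n)=(Aa+Bb_0,\,b_1,\dots,b_n,\,0_m)
\end{equation}
for all $a\in\real^n$ and $b_0,\dots,b_n\in\real^m$. For
\begin{equation}\label{eq:z}
z=(\xi,\eta,0_{nm}),\qquad \xi\in\real^n,\quad\eta\in\real^m,
\end{equation}
let $\Theta_z$ be the matrix with the $n+1$ rows
\[
z^\top,\quad z^\top M,\quad\dots,\quad z^\top M^n.
\]

\begin{assumption}\label{ass:rho}
The number $\rho>0$ satisfies $\sigma_1(\Theta_z)\geq\rho$ for every unit vector $z$ as in~\eqref{eq:z}.
\end{assumption}

The solution to Problem~\ref{prob:main} is Theorem~3.1 of~\cite{Coulson22}.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be controllable, let Assumption~\ref{ass:rho} hold, and let $\delta>0$. Then every trajectory $(u_{[0,T-1]},x_{[0,T-1]})$ of~\eqref{eq:sys} whose input is $\alpha$-persistently exciting of order $n+1$, with $\alpha=\delta\sqrt{n+1}/\rho$, satisfies
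\[
\sigma_1(D)\geq\delta.
\]
\end{theorem}

\begin{pf}
Fix a unit vector $z$ as in~\eqref{eq:z} and put $y(t)\defeq\xi^\top x(t)+\eta^\top u(t)$. By~\eqref{eq:sigma}, we must show that $\|y_{[0,T-1]}\|\geq\delta$.

Let $0\leq t<T-n$ and $0\leq j\leq n$. By~\eqref{eq:sys} and~\eqref{eq:M}, $M^j$ sends $(x(t),u_{[t,t+n]})$ to $(x(t+j),u_{[t+j,t+n]},0_{jm})$, whose inner product with $z$ is $y(t+j)$. Thus
\begin{equation}\label{eq:window}
\Theta_z\begin{bmatrix}x(t)\\ u_{[t,t+n]}\end{bmatrix}=y_{[t,t+n]}.
\end{equation}
Choose a unit vector $q\in\real^{n+1}$ orthogonal to the first $n$ columns of $\Theta_z$, and write $q^\top\Theta_z=[\,0_n^\top\;\;p^\top]$. Then $\|p\|\geq\rho$ by Assumption~\ref{ass:rho}, and $p^\top u_{[t,t+n]}=q^\top y_{[t,t+n]}$ by~\eqref{eq:window}. Therefore
\[
\begin{aligned}
\alpha^2\rho^2
&\leq\sum_{t=0}^{T-n-1}\big(p^\top u_{[t,t+n]}\big)^2
=\sum_{t=0}^{T-n-1}\big(q^\top y_{[t,t+n]}\big)^2\\
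&\leq\sum_{t=0}^{T-n-1}\|y_{[t,t+n]}\|^2
\leq(n+1)\,\|y_{[0,T-1]}\|^2.
\end{aligned}
\]
The first inequality is $\alpha$-persistency of excitation, the second is Cauchy-Schwarz, and the third holds because each sample lies in at most $n+1$ windows. Since $\alpha^2\rho^2=(n+1)\delta^2$, the claim follows.
\proofend
\end{pf}

Controllability enters only through Assumption~\ref{ass:rho}. In particular, the proof does not rely on Lemma~3.1 of~\cite{Coulson22}, which shows that every controllable pair admits some $\rho>0$.

Several ingredients come from earlier work. The rows of $\Theta_z$, and the use of the fact that there are more than $n$ of them, appear in~\citep{vanWaarde20}. Identity~\eqref{eq:window} is used by~\cite{Coulson22} for a singular vector of $D$. Removing the state with a left null vector of an observability matrix is the parity relation device of fault detection~\citep{Chow84}. The last two inequalities are those in the proof of Theorem~II.1 of~\cite{Berberich23}, which extends~\citep{Green86}. Our contribution is the observation that an arbitrary such null vector links Assumption~\ref{ass:rho} directly to these inequalities. This makes the following steps unnecessary.

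\emph{The singular value route.} After~\eqref{eq:window}, \cite{Coulson22} study the $(n+1)$-th smallest singular value of the matrix with columns $(x(t),u_{[t,t+n]})$. This calls for interlacing, the rank of $\Theta_z$, the Courant-Fischer principle, and an eigenbasis of $\Theta_z\Theta_z^\top$. The choice of $q$ replaces all four.

\emph{The polynomial route.} \cite{Berberich23} use the Cayley-Hamilton theorem to obtain a polynomial of degree $n$ that annihilates $A$, with unit coefficient vector $d$. They convolve $d$ with the Markov parameters to form a matrix, which we call $N$. They then invoke the input/output representation with coefficients $d$ and $N$. For the output $(x,u)$, their Corollary~II.1 gives $(n+1)DD^\top\succeq\alpha^2NN^\top$. To reach Theorem~\ref{thm:main} from there, one has to verify in addition that $d^\top\Theta_z=[\,0_n^\top\;\;(\xi,\eta)^\top N\,]$. In our terms, this work constructs a single vector $q=d$ that serves all $z$ at once, together with a formula for $p$. It yields an explicit matrix bound, which our proof does not. Theorem~\ref{thm:main} needs neither the common vector nor the formula, because Assumption~\ref{ass:rho} covers every pair of unit vectors $z$ and $q$.

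%===============================================================================
\section{Numerical Example}\label{sec:example}

The following example, which is not part of the proof, shows that for $n=m=1$ all the estimates above can be nearly tight at once. Let $A=-1$ and $B=2\varepsilon$ with $\varepsilon>0$, so that
\[
\Theta_z=\begin{bmatrix}\xi&\eta&0\\-\xi&2\varepsilon\xi&\eta\end{bmatrix}.
\]
For $\xi^2+\eta^2=1$, the matrix $\Theta_z\Theta_z^\top$ has trace at most $2(1+2\varepsilon^2)$ and determinant
\[
2\xi^2(\varepsilon\xi+\eta)^2+2\varepsilon^2\xi^4+\eta^4
\geq\frac{2\varepsilon^2}{1+2\varepsilon^2},
\]
where we dropped the first term and applied Cauchy-Schwarz to the other two. Its smaller eigenvalue is at least the determinant divided by the trace. Hence Assumption~\ref{ass:rho} holds with $\rho=\varepsilon/(1+2\varepsilon^2)$.

For $T\geq3$, take the trajectory
\[
u(t)=2t-T+1,\qquad x(t)=\varepsilon\,(u(t)-1).
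\]
The rows of $\hankel{2}(u_{[0,T-1]})$ are $r-\mathbf{1}$ and $r+\mathbf{1}$, where $\mathbf{1}$ is the row of $T-1$ ones and $r$ has the entries $2t-T+2$ for $0\leq t\leq T-2$. The row $r$ is orthogonal to $\mathbf{1}$, and $\|r\|^2=T(T-1)(T-2)/3\geq\|\mathbf{1}\|^2$. The singular values of the Hankel matrix are thus $\sqrt2\,\|\mathbf{1}\|$ and $\sqrt2\,\|r\|$, and we may take $\alpha=\sqrt{2(T-1)}$. Consequently,
\[
\frac{\varepsilon\sqrt{T-1}}{1+2\varepsilon^2}
=\frac{\alpha\rho}{\sqrt2}
\leq\sigma_1(D)\leq\varepsilon\sqrt{T}.
\]
The lower bound is Theorem~\ref{thm:main}. The upper bound follows from~\eqref{eq:sigma}, since $x(t)-\varepsilon u(t)=-\varepsilon$ for all $t$. For $T=50$ and $\varepsilon=0.01$ we obtain $0.0699\leq\sigma_1(D)\leq0.0708$. The ratio of the two bounds tends to $1$ as $T\to\infty$ and $\varepsilon\to0$. So for $n=m=1$ the factor $\sqrt{n+1}$ cannot be replaced by a smaller constant.

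%===============================================================================
\section{Conclusion}\label{sec:conclusion}

We derived the robust fundamental lemma for noise-free input/state data, under its original hypotheses, from one identity, one orthogonal vector, and the Cauchy-Schwarz inequality. The constant is the original one, and it is optimal for $n=m=1$. We have not determined whether the factor $\sqrt{n+1}$ is optimal for $n\geq2$.

%===============================================================================
\begin{thebibliography}{9}

\bibitem[{Berberich et~al.(2023)Berberich, Iannelli, Padoan, Coulson, D{\"o}rfler, and Allg{\"o}wer}]{Berberich23}
Berberich, J., Iannelli, A., Padoan, A., Coulson, J., D{\"o}rfler, F., and Allg{\"o}wer, F. (2023).
\newblock A quantitative and constructive proof of {W}illems' fundamental lemma and its implications.
\newblock In \emph{2023 American Control Conference (ACC)}. arXiv:2208.00905.

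\bibitem[{Chow and Willsky(1984)}]{Chow84}
Chow, E.Y. and Willsky, A.S. (1984).
\newblock Analytical redundancy and the design of robust failure detection systems.
\newblock \emph{IEEE Transactions on Automatic Control}, 29(7), 603--614.

\bibitem[{Coulson et~al.(2022)Coulson, van Waarde, and D{\"o}rfler}]{Coulson22}
Coulson, J., van Waarde, H., and D{\"o}rfler, F. (2022).
\newblock Robust fundamental lemma for data-driven control.
\newblock arXiv:2205.06636.

\bibitem[{Coulson et~al.(2023)Coulson, van Waarde, Lygeros, and D{\"o}rfler}]{Coulson23}
Coulson, J., van Waarde, H.J., Lygeros, J., and D{\"o}rfler, F. (2023).
\newblock A quantitative notion of persistency of excitation and the robust fundamental lemma.
\newblock \emph{IEEE Control Systems Letters}, 7, 1243--1248.
\newblock (Not consulted; our comparison is with the 2022 version.)

\bibitem[{Green and Moore(1986)}]{Green86}
Green, M. and Moore, J.B. (1986).
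\newblock Persistence of excitation in linear systems.
\newblock \emph{Systems \& Control Letters}, 7, 351--360.

\bibitem[{Li and Yang(2026)}]{Li26}
Li, Z. and Yang, G. (2026).
\newblock Data-driven control of linear systems using quantized data.
\newblock arXiv:2610.05724.

\bibitem[{van Waarde et~al.(2020)van Waarde, De~Persis, Camlibel, and Tesi}]{vanWaarde20}
van Waarde, H.J., De~Persis, C., Camlibel, M.K., and Tesi, P. (2020).
\newblock Willems' fundamental lemma for state-space systems and its extension to multiple datasets.
\newblock \emph{IEEE Control Systems Letters}, 4(3), 602--607.

\bibitem[{Wang et~al.(2026)Wang, Lu, and Ho}]{Wang26}
Wang, Y., Lu, J., and Ho, D.W.C. (2026).
\newblock Beyond full row rank: Online input design for data-driven control.
\newblock arXiv:2612.03118.

\bibitem[{Willems et~al.(2005)Willems, Rapisarda, Markovsky, and De~Moor}]{Willems05}
Willems, J.C., Rapisarda, P., Markovsky, I., and De~Moor, B.L.M. (2005).
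\newblock A note on persistency of excitation.
\newblock \emph{Systems \& Control Letters}, 54(4), 325--329.

\end{thebibliography}

\end{document}
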